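# The Exact Minimax Approximation Factor for Robust Policy Evaluation with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a robust value function can be learned with misspecified linear features. Let $\alpha$ be the discount factor, and suppose that $\alpha Q\le\beta P$ for the nominal model $P$ and every model $Q$ in the uncertainty set. We show that, for $\beta\le1$, the smallest approximation factor that any estimator can guarantee from a nominal trajectory is exactly $\sqrt{1+\alpha(\beta-\alpha)/(1-\alpha)^2}$. It equals $1/\sqrt{1-\alpha\beta}$ for $1\le\beta<1/\alpha$ and is infinite beyond that. The RLSPE($\lambda$) method of Panaganti and Kalathil attains it at a unique trace parameter, $\lambda^*=(1-\beta)_+/(1-\alpha)$. We also find the exact convergence region and worst-case error of that method for every $\lambda$, and show that long traces can make it diverge. Finally, exact access to a small constant fraction of the rows of $P$ can at best halve the excess error.

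## 1. Introduction

A Robust Markov Decision Process (RMDP) scores a policy by its worst performance over a set of transition models (Iyengar, 2005; Nilim and El Ghaoui, 2005). In a large state space, the robust value function is approximated by a combination of a few features and learned from a nominal simulator. The *approximation factor* of a method is the worst-case ratio of its limiting error to the error of the best such combination. Without robustness, this factor can be removed: for TD($\lambda$) it tends to one as $\lambda\to1$ (Tsitsiklis and Van Roy, 1997).

Panaganti and Kalathil (2021) brought eligibility traces to robust least squares evaluation with their RLSPE($\lambda$) algorithm. They assume the domination condition $\alpha Q\le\beta P$. When the uncertainty set is known exactly, their Theorems 1 and 2 give convergence for $\beta<1/2$, with factor $(1-\beta\lambda)/(1-2\beta)$. This excludes every discount factor above $1/2$. The bound also improves with $\lambda$ but does not tend to one.

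In this paper, we find how far these guarantees can be improved, by a better analysis or by a different algorithm. Our contributions are as follows.

(i) **Exact guarantees for RLSPE($\lambda$).** The algorithm converges on every instance if and only if $\alpha\beta+\alpha^2\lambda^2(1-\alpha^2)\le1$. We give its worst-case approximation factor in closed form for every $\lambda$.

(ii) **Optimality among all estimators.** We determine the minimax approximation factor from trajectory data, including the constant, for all $\alpha$ and $\beta$. It is attained by RLSPE($\lambda^*$). For $\beta<1$, this parameter lies strictly between zero and one, although variance plays no role in the problem.

(iii) **A lower bound with full simulator access.** Half of the excess error remains for algorithms that adaptively read up to $c|\mathcal S|$ entire rows of the nominal model.

### 1.1 Related Work

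The domination condition is due to Tamar, Mannor and Xu (2014), and the additive description of the uncertainty set to Roy, Xu and Pokutta (2017). The closest convergence results are those of Köse and Ruszczyński (2020), whose risk-averse TD($\lambda$) has the same limiting equation as RLSPE($\lambda$). If $|Q/P-1|\le\varkappa$, they obtain the contraction modulus $\alpha\sqrt{1+\varkappa}$ at $\lambda=0$, and they treat general $\lambda$ when $\alpha(1+\varkappa)<1$. Their contraction argument and the Pythagorean theorem give the factor $1/\sqrt{1-\alpha\beta}$ at $\lambda=0$. We show that this factor is optimal exactly when $\beta\ge1$.

Zhou et al. (2023) design uncertainty sets for which robust TD(0) is tractable. Mandal, Murthy and Srikant (2025) allow every discount factor, but their error depends on how nearly the feature class is closed under the Bellman operator. Neither work gives a lower bound on the approximation factor.

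In the non-robust setting, Mou, Pananjady and Wainwright (2020) find the optimal factor, up to constants, for independent transitions. They point out that a trajectory brings it arbitrarily close to one. Amortila, Jiang and Szepesvári (2023) treat off-policy data. We borrow the birthday argument of the former and the comparison with a realizable instance from the latter. Unlike theirs, our lower bound applies to a complete on-policy trajectory and is matched exactly.

We use three other ideas from the literature. TD errors were analyzed as errors of oblique projections by Yu and Bertsekas (2010) and Scherrer (2010). The planar problem in Section 3 is that of computing the visual angle metric (Klén et al., 2014; Fujimura, Kargar and Vuorinen, 2024), and we include the short derivation we need. Codes of large dual distance were used for query lower bounds by Ben-Sasson, Harsha and Raskhodnikova (2005).

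## 2. Background and Problem Formulation

Fix a policy $\pi$ and a discount factor $\alpha\in(0,1)$. Let $\mathcal S$ be a finite state space and $r$ the reward vector of $\pi$. Let $P$ be its nominal transition matrix, with rows $P_s$. At state $s$, an adversary may add to $P_s$ any element of a known set $\mathcal U_s$. A matrix $Q$ is *admissible* if $Q_s\in P_s+\mathcal U_s$ for every $s$.

**Assumption 1.** The chain $P$ is irreducible and aperiodic. Each $\mathcal U_s$ is compact and convex and contains $0$. Every admissible $Q$ is stochastic and satisfies $\alpha Q\le\beta P$ entrywise.

Here $\beta>\alpha$, and we write $\kappa=\beta/\alpha$. For $\beta<1$, this is the on-policy form of Assumption 2 of Panaganti and Kalathil (2021), which is the form used by their algorithm. We also allow $\beta\ge1$. The sets $\mathcal U_s$ are known exactly, so $\rho=0$ in their notation.

Let $\sigma_s(V)=\min_{U\in\mathcal U_s}U^\top V$. The robust value function $V_\pi$ is the unique fixed point of the sup-norm contraction
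$$TV=r+\alpha PV+\alpha\sigma(V).$$

Let $d$ be the stationary distribution of $P$, and let $D=\operatorname{diag}(d)$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ and $L$ independent columns. We write $\Sigma=\Phi^\top D\Phi$, and $\Pi$ for the $d$-orthogonal projection onto the range of $\Phi$. The best possible error within the features is
$$\delta=\|V_\pi-\Pi V_\pi\|_d .$$
An *instance* is a tuple $(\mathcal S,P,r,\mathcal U,\Phi)$ that satisfies Assumption 1.

**Remark 1.** Assumption 1 implies that $Q_s\ll P_s$ and
$$\sum_{s'}Q(s,s')^2/P(s,s')\le\kappa .\tag{1}$$
Our upper bounds use domination only through these two facts, while our examples satisfy Assumption 1 itself. Hence all results hold, with the same constants, for the larger class of uncertainty sets of $\chi^2$ radius at most $\kappa-1$.

## 3. Exact Guarantees for Robust Least Squares Policy Evaluation

For $\lambda\in[0,1]$, put
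$$a=\alpha\lambda,\qquad b=\sqrt{\alpha(\beta-\alpha)},\qquad \ell=\sqrt{(\alpha-a)^2+b^2},\qquad \Gamma=1-\alpha\beta-a^2(1-\alpha^2).$$

### 3.1 The Approximate Robust TD($\lambda$) Operator and the Challenges

Summing the series that defines the operator of Panaganti and Kalathil gives
$$\widetilde T^{(\lambda)}V=V+(I-aP)^{-1}(TV-V).$$
The projected equation $\Phi w=\Pi\widetilde T^{(\lambda)}\Phi w$ is therefore equivalent to
$$F(w):=\Phi^\top D(I-aP)^{-1}(T\Phi w-\Phi w)=0.\tag{2}$$

**Proposition 1.** *The map $\Pi\widetilde T^{(\lambda)}$ is Lipschitz in $\|\cdot\|_d$ with constant $\ell/(1-a)$.*

This bound shows two competing effects. Increasing $\lambda$ cancels the nominal part $\alpha-a$ of the bootstrap error. It leaves the adversary's part $b$ unchanged, and accumulates it over $1/(1-a)$ steps.

Contraction does not give the exact answer for general $\lambda$. We instead use the fact that consecutive eligibility traces have the same second moment under stationarity. This reduces the problem to finding the largest angle at which the segment from $(a,0)$ to $(\alpha,b)$ is seen from the unit circle. The algorithm is stable when that angle is acute, and its approximation factor is the secant of the angle.

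### 3.2 Convergence and Error of the RLSPE($\lambda$) Algorithm

Given a nominal trajectory $s_0,s_1,\dots$, let $\zeta_k=\sum_{j\le k}a^{k-j}\phi(s_j)$ and $\Sigma_t=\frac1t\sum_{k<t}\phi(s_k)\phi(s_k)^\top$. Define
$$F_t(w)=\frac1t\sum_{k<t}\zeta_k\Big[r(s_k)+\alpha\phi(s_{k+1})^\top w+\alpha\sigma_{s_k}(\Phi w)-\phi(s_k)^\top w\Big].$$
RLSPE($\lambda$) is the iteration
$$w_{t+1}=w_t+\gamma_t\Sigma_t^{-1}F_t(w_t),$$
where $\gamma_t>0$, $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. A pseudoinverse is used while $\Sigma_t$ is singular.

**Theorem 1.** *(i) If $\Gamma\ge0$, then on every instance (2) has a unique solution $w_\lambda$, and $w_t\to w_\lambda$ almost surely.*

*(ii) If $\Gamma<0$, there is an instance with one feature on which (2) has no solution and $w_t\to+\infty$ almost surely from every starting point.*

Thus the restriction $\beta<1/2$ can be weakened considerably, but $\beta<1$ alone does not suffice. Convergence is guaranteed for all $\alpha<\beta<1$ exactly when $\lambda\le1/\sqrt2$.

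**Theorem 2.** *If $\Gamma>0$, then every instance satisfies $\|V_\pi-\Phi w_\lambda\|_d\le C_\lambda\,\delta$, where*
$$C_\lambda=\frac{(1-a\alpha)\sqrt{(1-a^2)(1-\alpha\beta)}+ab\ell}{\Gamma}.\tag{3}$$
*No smaller constant is valid, even with one feature.*

To state the best choice of $\lambda$, define
$$\tau_*=\begin{cases}\dfrac{\sqrt{\alpha(\beta-\alpha)}}{1-\alpha},&\alpha<\beta\le1,\\[2mm] \sqrt{\dfrac{\alpha\beta}{1-\alpha\beta}},&1\le\beta<1/\alpha,\\[2mm] \infty,&\beta\ge1/\alpha,\end{cases}\qquad\qquad C^*=\sqrt{1+\tau_*^2}.$$

**Corollary 1.** *Let $\alpha\beta<1$ and $\lambda^*=(1-\beta)_+/(1-\alpha)$. Then $\Gamma>0$ at $\lambda^*$, and $C_{\lambda^*}=C^*$. Every other $\lambda$ with $\Gamma>0$ has $C_\lambda>C^*$.*

By the Pythagorean theorem, the factor $C^*$ is equivalent to the bound $\|\Phi w_{\lambda^*}-\Pi V_\pi\|_d\le\tau_*\delta$. We call this distance from the projection the *excess error*.

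## 4. Lower Bounds for All Algorithms

We now ask whether another method can improve on $C^*$. To isolate the effect of a large state space, we keep all other problem parameters bounded. Let $\mathcal M_M$ consist of the instances with
$$L\le M,\qquad \|r\|_\infty\le M,\qquad \max_s|\phi(s)|\le M,\qquad \Sigma\succeq I/M,$$
and with total variation mixing time at most $M$. There is no restriction on $|\mathcal S|$.

An *estimator* is given $\mathcal S,r,\mathcal U,\Phi,d$ and a stationary trajectory $s_0,\dots,s_n$. It may be randomized, has no computational limit, and may return any $\widehat V\in\mathbb R^{\mathcal S}$. A factor $C$ is *attainable* if, for every $M$ and $\varepsilon>0$, some estimator with some finite $n$ satisfies
$$\|\widehat V-V_\pi\|_d\le C\delta+\varepsilon\tag{4}$$
with probability at least $2/3$ on every instance in $\mathcal M_M$.

The *batch form* of RLSPE($\lambda$) returns $\Phi\widehat w$ for any $\widehat w$ with $|F_n(\widehat w)|\le\inf_w|F_n(w)|+1/n$.

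**Theorem 3.** *The least attainable factor is $C^*$, and no finite factor is attainable if $\alpha\beta\ge1$. More precisely:*

*(i) If $\alpha\beta<1$, the batch form of RLSPE($\lambda^*$) satisfies (4) with $C=C^*$ with probability tending to one as $n\to\infty$, uniformly over $\mathcal M_M$.*

*(ii) For every $C<C^*$, there are $M,\varepsilon,c>0$ with the following property. For arbitrarily large $|\mathcal S|$, there is a family in $\mathcal M_M$ with two features and common $\mathcal S,r,\mathcal U,\Phi,d$. Any estimator with $n\le c\sqrt{|\mathcal S|}$ satisfies (4) with probability at most $0.6$ on some member of this family.*

The obstruction is that a trajectory without repeated states cannot tell fresh transition noise from a bias attached to the current state. The two have the same effect on nominal returns. The adversary, however, can move probability toward states with an unfavorable bias.

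A simulator with resets can detect such biases. It may still be unable to determine whether the uncertainty set lets the adversary exploit them. Our next result allows the algorithm to read entire rows of $P$, which is stronger than sampling from them.

**Theorem 4.** *For every $C<\sqrt{1+\tau_*^2/4}$, there are $M,\varepsilon,c>0$ with the following property. For arbitrarily large $|\mathcal S|$, there is a family in $\mathcal M_M$ with two features and common $\mathcal S,r,\mathcal U,\Phi,d$. Any randomized algorithm that adaptively reads at most $c|\mathcal S|$ rows of $P$ satisfies (4) with probability at most $0.6$ on some member of this family.*

Row access can simulate a trajectory. The optimal excess error with sublinear row access therefore lies between $\tau_*\delta/2$ and $\tau_*\delta$. In particular, it is positive for every $\beta>\alpha$, and the threshold $\alpha\beta=1$ is unchanged.

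## 5. Numerical Illustration

The table evaluates our formulas at $\alpha=0.95$, a discount factor used in the experiments of Panaganti and Kalathil (2021). These are worst-case values, not simulation results. Their bound does not apply to any row.

| $\beta$ | $\lambda^*$ | $C^*$ | $C_0$ | $C_1$ | Largest stable $\lambda$ | Bound of Theorem 4 |
|---|---|---|---|---|---|---|
| 0.955 | 0.9 | 1.70 | 3.28 | 2.90 | 1 | 1.21 |
| 0.96 | 0.8 | 2.19 | 3.37 | 2889 | 1 | 1.40 |
| 0.975 | 0.5 | 3.24 | 3.68 | can diverge | 0.915 | 1.84 |
| 0.99 | 0.2 | 4.02 | 4.10 | can diverge | 0.822 | 2.19 |
| 1.02 | 0 | 5.68 | 5.68 | can diverge | 0.594 | 2.97 |

In the second row, the adversary can raise a transition probability by only about one percent of its value. This already makes the choice $\lambda=1$ worse than $\lambda^*$ by a factor above one thousand.

## 6. Conclusion and Future Work

We have found the exact convergence region and error of RLSPE($\lambda$), and shown that no estimator based on a trajectory has a better approximation factor than RLSPE($\lambda^*$). Our results concern on-policy evaluation with a known uncertainty set. We have not determined the exact constant with row access, or the optimal guarantees for policy iteration and for approximate uncertainty sets.

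## References

- P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.
- E. Ben-Sasson, P. Harsha and S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.
- M. Fujimura, R. Kargar and M. Vuorinen. Formulas for the visual angle metric. *J. Geom. Anal.*, 2024.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- R. Klén, H. Lindén, M. Vuorinen and G. Wang. The visual angle metric and Möbius transformations. *Comput. Methods Funct. Theory*, 2014.
- Ü. Köse and A. Ruszczyński. Risk-averse learning by temporal difference methods. arXiv:2003.00780, 2020.
- S. Mandal, Y. Murthy and R. Srikant. Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. arXiv:2510.01721, 2025.
- W. Mou, A. Pananjady and M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.
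- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- K. Panaganti and D. Kalathil. Robust reinforcement learning using least squares policy iteration with provable performance guarantees. ICML, 2021.
- A. Roy, H. Xu and S. Pokutta. Reinforcement learning under model mismatch. NeurIPS, 2017.
- B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. ICML, 2010.
- A. Tamar, S. Mannor and H. Xu. Scaling up robust MDPs using function approximation. ICML, 2014.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- H. Yu and D. Bertsekas. Error bounds for approximations from projected linear equations. *Math. Oper. Res.*, 2010.
- R. Zhou, T. Liu, M. Cheng, D. Kalathil, P. R. Kumar and C. Tian. Natural actor-critic for robust reinforcement learning with function approximation. NeurIPS, 2023.

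# Appendix

## A. Proofs of the Results in Section 3

### A.1 Proof of Proposition 1

The following linearization also appears in Köse and Ruszczyński (2020).

**Lemma 1.** *For any $V,V'$ there is an admissible $Q$ with $TV-TV'=\alpha Q(V-V')$.*

*Proof.* If $U$ and $U'$ attain $\sigma_s(V)$ and $\sigma_s(V')$, then
$$U^\top(V-V')\le\sigma_s(V)-\sigma_s(V')\le U'^\top(V-V').$$
Some convex combination of $U$ and $U'$ gives equality. ∎

With $x=V-V'$, we obtain $\widetilde T^{(\lambda)}V-\widetilde T^{(\lambda)}V'=(I-aP)^{-1}(\alpha Q-aP)x$. By (1) and Cauchy–Schwarz,
$$\big((\alpha Q-aP)x\big)(s)^2\le(\alpha^2\kappa-2a\alpha+a^2)\,(Px^2)(s)=\ell^2(Px^2)(s).$$
Average over $d$, and use that $P$ and $\Pi$ are nonexpansive in $\|\cdot\|_d$. ∎

### A.2 The Angle Bound

Direct expansion gives
$$\Gamma=(1-a\alpha)^2-\ell^2=(1+a\alpha)^2-(a+\alpha)^2-b^2.\tag{5}$$
The function
$$\Theta(\theta)=(1-a\alpha)\sin\theta-ab\cos\theta$$
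is strictly increasing on $[0,\pi/2]$. By (5), the equation $\Theta(\theta)=\ell$ has a root $\theta_\lambda\in(0,\pi/2)$ exactly when $\Gamma>0$.

To solve it, let $\varsigma^2=(1-a\alpha)^2+a^2b^2$, so that $\varsigma^2-\ell^2=(1-a^2)(1-\alpha\beta)$. Then
$$\theta_\lambda=\arcsin(\ell/\varsigma)+\arcsin(ab/\varsigma),\qquad \cos\theta_\lambda=\frac{(1-a\alpha)\sqrt{\varsigma^2-\ell^2}-ab\ell}{\varsigma^2}.$$
Rationalizing the numerator and using (5) gives $1/\cos\theta_\lambda=C_\lambda$.

Let $(s_t)_{t\in\mathbb Z}$ be the stationary nominal chain. For $m\in\mathbb R^{\mathcal S}$ and an admissible $Q$, define
$$z_t=\sum_{k\ge0}a^km(s_{t-k}),\qquad \xi=\frac{Q(s_0,s_1)}{P(s_0,s_1)},\qquad u=z_1-\alpha\xi z_0.$$
Note that $m(s_1)=z_1-az_0$. Stationarity and the Markov property give, for all vectors $f$ and $e$,
$$\langle m,(I-aP)^{-1}f\rangle_d=\mathbb E[z_0f(s_0)],\qquad \langle m,(I-aP)^{-1}(I-\alpha Q)e\rangle_d=\mathbb E[u\,e(s_1)].\tag{6}$$

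**Lemma 2.** *Let $m\ne0$. If $\Gamma\ge0$, then $\mathbb E[u\,m(s_1)]>0$. If $\Gamma>0$, then $\mathbb E[u\,m(s_1)]\ge\mu\|m\|_d^2$ for some $\mu=\mu(\alpha,\beta,\lambda)>0$, and the angle between $u$ and $m(s_1)$ in $L^2$ is at most $\theta_\lambda$.*

*Proof.* Scale $m$ so that $\|z_0\|=\|z_1\|=1$, and set $A=az_0$, $B=\alpha\xi z_0$ and $Z=z_1$. Then $m(s_1)=Z-A$ and $u=Z-B$. Given the past, $\xi$ has mean one and variance at most $\kappa-1$. Hence $B-\alpha z_0$ is orthogonal to $z_0$ and has norm $b'\le b$. It follows that
$$\langle Z-A,Z-B\rangle=1+a\alpha-\langle Z,A+B\rangle\ge1+a\alpha-\sqrt{(a+\alpha)^2+b^2}.$$
By (5), the right side has the sign of $\Gamma$. Since $\|m\|_d\le2$, this gives $\mu$ when $\Gamma>0$.

If $\Gamma=0$ and the left side vanishes, equality in Cauchy–Schwarz gives $(1+a\alpha)z_1=(a+\alpha\xi)z_0$. Taking expected absolute values gives $1+a\alpha=a+\alpha$, which is false.

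Now let $\Gamma>0$, and let $\theta<\pi/2$ be the angle in question. We may assume $\theta>0$. Put $\ell'=\|B-A\|\le\ell$ and $J=(A+B)/2$. The circle through $A,B,Z$ has radius $R=\ell'/(2\sin\theta)$ and center $O=J+R\cos\theta\,\nu$, where $\nu$ is a unit vector orthogonal to $B-A$.

The line $AB$ is at distance $ab'/\ell'$ from the origin, so $|\langle J,\nu\rangle|\le ab'/\ell'$. Also $\|J\|^2-\ell'^2/4=\langle A,B\rangle=a\alpha$. Therefore
$$\|O\|^2-R^2=a\alpha+2R\cos\theta\,\langle J,\nu\rangle\le a\alpha+ab\cot\theta.\tag{7}$$
If $R\le1$, then $\|O\|\ge\|Z\|-R=1-R$, so the left side is at least $1-2R$. Multiplying by $\sin\theta$ gives $\Theta(\theta)\le\ell'$. If $R>1$, then $\Theta(\theta)\le\sin\theta<\ell'$. In both cases $\theta\le\theta_\lambda$. ∎

### A.3 Proof of Theorem 1(i) and the Upper Bound in Theorem 2

**Lemma 3.** *Let $\epsilon_t=\sup_w|F_t(w)-F(w)|/(1+|w|)$. On every instance, $\epsilon_t\to0$ and $\Sigma_t\to\Sigma$ almost surely. For a stationary trajectory, $\mathbb E\epsilon_t\to0$ uniformly over $\mathcal M_M$.*

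*Proof.* Each $U\in\mathcal U_s$ has $\|U\|_1\le2$. Thus $F_t-F_t(0)$ and $F-F(0)$ are positively homogeneous and Lipschitz, with a constant depending only on $\alpha$ and $\max_s|\phi(s)|$. Taking finite nets of the unit ball in $\mathbb R^L$ reduces the claims about $\epsilon_t$ to a fixed $w$ with $|w|\le1$.

Truncate the trace after $i$ terms. This changes $F_t(w)$ and $F(w)$ by $O(a^i)$. Apart from the first $i$ terms, the summands are now a bounded function of a window of at most $i+2$ consecutive states. Its stationary mean is the truncated $F(w)$.

The ergodic theorem gives the almost sure claims. On $\mathcal M_M$, covariances between windows separated by $k$ steps are $O(2^{-k/M})$, so the average has variance $O((i+M)/t)$. The constants depend only on $\alpha$ and $M$. Let $t\to\infty$ and then $i\to\infty$. ∎

Suppose $\Gamma\ge0$. Lemma 1, (6) and Lemma 2, applied to $m=\Phi(w-w')$, give
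$$(w-w')^\top\big(F(w)-F(w')\big)\le-\mu\|\Phi(w-w')\|_d^2.\tag{8}$$
When $\Gamma=0$, an instance-dependent $\mu>0$ exists by compactness of the unit sphere and of the set of admissible matrices.

Since $F$ is Lipschitz, (8) shows that $w\mapsto w+\gamma\Sigma^{-1}F(w)$ is a $(1-\gamma\mu/2)$-contraction in the norm $\|\Phi\,\cdot\|_d$ for all small $\gamma>0$. Hence $F$ has a unique zero $w_\lambda$. By Lemma 3, the errors $x_t=\|\Phi(w_t-w_\lambda)\|_d$ eventually satisfy
$$x_{t+1}\le(1-\gamma_t\mu/2)x_t+\gamma_t\,o(1)(1+x_t)$$
almost surely. Since $\sum_t\gamma_t=\infty$, we get $x_t\to0$. This proves Theorem 1(i).

Next suppose $\Gamma>0$. Let $e=V_\pi-\Phi w_\lambda$ and $m=\Pi e$, so that $\|e\|_d^2=\|m\|_d^2+\delta^2$. We may assume $m\ne0$. Lemma 1 gives an admissible $Q$ with $T\Phi w_\lambda-\Phi w_\lambda=(I-\alpha Q)e$. By (2) and (6), $\mathbb E[u\,e(s_1)]=0$. For every scalar $c$, it follows that
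$$\|m\|_d^2=\mathbb E[(m(s_1)-cu)\,e(s_1)]\le\|m(s_1)-cu\|\,\|e\|_d .$$
Minimizing over $c$ and using Lemma 2 gives $\|m\|_d\le\sin\theta_\lambda\,\|e\|_d$. Therefore $\|e\|_d\le\delta/\cos\theta_\lambda=C_\lambda\delta$. ∎

### A.4 Proof of Theorem 1(ii) and the Lower Bound in Theorem 2

**The chain.** Fix a depth $K$. The states are a rest state $o$, the binary words $x$ of length $0,\dots,K$, and an exit state $\bar x$ for each word of length $K$. The transitions are as follows.

- From $o$, move to $o$ or to the empty word with equal probability.
- From a word $x$ with $|x|<K$, append $1$ with probability $1/\kappa$, and otherwise append $0$.
- From a word $x$ with $|x|=K$, move to $\bar x$, and from there to $o$.

At words with $|x|<K$, let $P_x+\mathcal U_x$ contain all distributions bounded by $\kappa P_x$. Elsewhere let $\mathcal U_s=\{0\}$. Assumption 1 holds. Let $Q$ be the admissible matrix that always appends $1$.

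Let $h$ be Bernoulli$(1/\kappa)$, and choose $g:\{0,1\}\to[0,\infty)$ with $\mathbb Eg(h)^2=1$. Set $z(x)=\prod_ig(x_i)$ on words, and $z=0$ elsewhere. All predecessors of a state $s$ have the same value of $z$, which we call $z^-(s)$. Let $\xi(s)$ be $\kappa$ times the last letter if $s$ is a nonempty word, and $1$ otherwise. Define
$$m=z-az^-,\qquad u=z-\alpha\xi z^-.$$
The trace of $m$ telescopes to $z(s_t)$. Thus (6) becomes
$$\langle m,(I-aP)^{-1}f\rangle_d=\langle z,f\rangle_d,\qquad\langle z,(I-\alpha Q)e\rangle_d=\langle u,e\rangle_d.\tag{9}$$

Each level $1,\dots,K$ contributes to the Gram matrix of $(m,u)$ exactly $d(\emptyset)$ times the Gram matrix of $(g(h)-a,\ g(h)-\alpha\kappa h)$. The remaining states contribute $O(d(\emptyset))$.

Identify functions of $h$ with $\mathbb R^2$ through the orthonormal basis $1,\ (\kappa h-1)/\sqrt{\kappa-1}$. The constant $a$ becomes $A=(a,0)$, the function $\alpha\kappa h$ becomes $B=(\alpha,b)$, and $g$ becomes a unit vector $Z$ with
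$$g(1)=\langle Z,B\rangle/\alpha,\qquad g(0)=\langle Z,(b,-\alpha)\rangle/b.\tag{10}$$
As $K\to\infty$, the Gram matrix of $(m,u)$, divided by $Kd(\emptyset)$, converges to that of $(Z-A,Z-B)$.

**Divergence.** Suppose $\Gamma<0$. Take $Z=(A+B)/|A+B|$, for which $g\ge0$. By (5), $\langle Z-A,Z-B\rangle<0$. Fix $K$ large enough that $\langle m,u\rangle_d<0$.

Use the single feature $\phi=-m$ and the reward $r\equiv-1$. For every admissible $Q'$, we have $TV\le r+\alpha Q'V$. Since $z\ge0$, (9) gives
$$F(w)\ge\langle z,\mathbf 1\rangle_d-w\,\langle z,(I-\alpha Q')m\rangle_d .$$
For $Q'=Q$, the last inner product is $\langle u,m\rangle_d<0$. For $Q'=P$, it is
$$\mathbb E[(z_1-\alpha z_0)(z_1-az_0)]\ge(1-\alpha)(1-a)\|z\|_d^2>0.$$
Hence $F(w)\ge c(1+|w|)$ for some $c>0$ and all $w$, so (2) has no solution. By Lemma 3, almost surely $w_{t+1}-w_t\ge c'\gamma_t$ for some $c'>0$ and all large $t$. This proves Theorem 1(ii).

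**Sharpness of $C_\lambda$.** Suppose $\Gamma>0$, and write $\theta=\theta_\lambda$. Set
$$J=\frac{A+B}2,\qquad\nu=\frac{(b,\,a-\alpha)}\ell,\qquad R=\frac\ell{2\sin\theta},\qquad O=J+R\cos\theta\,\nu .$$
Here $\langle J,\nu\rangle=ab/\ell\ge0$. The calculation in (7) and the equation $\Theta(\theta)=\ell$ give
$$|O|^2-R^2=a\alpha+ab\cot\theta=1-2R.$$
Thus $R\le1/2$ and $|O|=1-R\ge R$.

The unit vector $Z=O/|O|$ lies on the circle with center $O$ through $A$ and $B$. Since $\langle Z,\nu\rangle\ge\langle O,\nu\rangle>\langle J,\nu\rangle$, it lies on the same side of the chord $AB$ as $O$. The inscribed angle $AZB$ is therefore $\theta$. Moreover,
$$2\langle O,B\rangle=|O|^2+|B|^2-R^2>0,\qquad \langle O,(b,-\alpha)\rangle=\frac{ab}2+\frac{R\cos\theta}{\ell}\big(b^2+\alpha(\alpha-a)\big)>0 .$$
By (10), $g$ is strictly positive. An arbitrarily small rotation of $Z$ also makes $g(0)\ne g(1)$. For large $K$, the angle $\vartheta$ between $m$ and $u$ is then as close to $\theta_\lambda$ as we wish.

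Choose $\phi=\pm m$ so that $\phi(x1)<\phi(x0)$ whenever $|x|<K$. This is possible because $m(x1)-m(x0)=z(x)(g(1)-g(0))$. Define
$$e=m-\frac{\langle u,m\rangle_d}{\|u\|_d^2}\,u,\qquad V=t\phi+e,\qquad r=(I-\alpha Q)V,$$
with $t>0$ large enough that $V(x1)<V(x0)$ whenever $|x|<K$.

The matrix $Q$ is the adversary's best choice against both $V$ and $t\phi$. Hence $V_\pi=V$ and $T(t\phi)-t\phi=(I-\alpha Q)e$. By (9), $F(t)=\pm\langle u,e\rangle_d=0$, so $w_\lambda=t$ and the error is $e$. Finally, $\|e\|_d=\|m\|_d\sin\vartheta$ and $\langle e,m\rangle_d=\|e\|_d^2$. It follows that $\|\Pi e\|_d=\|e\|_d\sin\vartheta$, and so $\|e\|_d/\delta=1/\cos\vartheta$. This ratio approaches $C_\lambda$. ∎

### A.5 Proof of Corollary 1

Let $\theta^*=\arctan\tau_*$. Since $\Theta$ is strictly increasing, it suffices to show that $\Theta(\theta^*)\le\ell$, with equality exactly at $\lambda^*$.

If $\beta\le1$, then $b\cos\theta^*=(1-\alpha)\sin\theta^*$. Therefore
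$$\Theta(\theta^*)=(1-a)\sin\theta^*=(\alpha-a)\sin\theta^*+b\cos\theta^*\le\ell$$
by Cauchy–Schwarz. Equality holds exactly when $\alpha-a=b^2/(1-\alpha)$, that is, when $\lambda=(1-\beta)/(1-\alpha)$.

If $\beta>1$, put $\varrho=\sin\theta^*=\sqrt{\alpha\beta}=|B|$. Then
$$\Theta(\theta^*)=\varrho-a\big(\alpha\varrho+b\sqrt{1-\varrho^2}\big),\qquad \ell\ge\langle B-A,B\rangle/|B|=\varrho-a\alpha/\varrho .$$
Using $b^2=\varrho^2-\alpha^2$, the inequality $\alpha\varrho+b\sqrt{1-\varrho^2}>\alpha/\varrho$ reduces to $\varrho^4>\alpha^2$, which holds because $\beta>1$. Thus $\Theta(\theta^*)<\ell$ for $a>0$, while equality holds at $a=0$. ∎

## B. Proofs of the Results in Section 4

### B.1 Proof of Theorem 3(i)

Take $\lambda=\lambda^*$. By Corollary 1 and Lemma 2, (8) holds with $\mu$ depending only on $\alpha$ and $\beta$. Hence $|F(w)|\ge(\mu/M)|w-w_\lambda|$ on $\mathcal M_M$. Taking $w=0$ shows that $|w_\lambda|$ is uniformly bounded. The definition of $\widehat w$ gives
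$$\frac\mu M|\widehat w-w_\lambda|\le|F(\widehat w)|\le\epsilon_n\big(2+2|w_\lambda|+|\widehat w-w_\lambda|\big)+\frac1n .$$
By Lemma 3, $\widehat w-w_\lambda\to0$ in probability, uniformly over $\mathcal M_M$. Theorem 2 and Corollary 1 complete the proof. ∎

### B.2 The Hard Instances

A *skeleton* consists of:

- an irreducible aperiodic chain $W$ on a finite set $\mathcal Y$, with stationary law $\varpi$;
- weights $h:\mathcal Y\to(0,1]$;
- a fraction $p\in(0,1)$ with prime denominator $q$;
- a map $y\mapsto y^+$ from a subset $\mathcal Y_0$ into $\mathcal Y$, such that $pW(y,y^+)\ge1/\kappa$.

Fractions with prime denominators are dense in $(0,1)$. Set $\Delta^2=p(1-p)\|h\|_\varpi^2$. For $\eta\in[0,1)$, let $m_\eta$ solve
$$m(y)=\alpha(Wm)(y)+\alpha(1-\eta)\min\big\{0,\ m(y^+)-(1-p)h(y^+)-(Wm)(y)\big\},\tag{11}$$
where the last term is omitted for $y\notin\mathcal Y_0$. The right side is an $\alpha$-contraction in sup norm. Thus $m_\eta$ is unique and continuous in $\eta$. Since $m_\eta\le\alpha Wm_\eta$, we also have $m_\eta\le0$.

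**Lemma 4.** *For every $0\le\tau<\tau_*$, there are a skeleton and an $\eta\in(0,1)$ with $\|m_\eta\|_\varpi>\tau\Delta$.*

*Proof.* By continuity, it suffices to consider $\eta=0$. The ratio $\|m_0\|_\varpi/\Delta$ is unchanged when $h$ is rescaled, so we may ignore the constraint $h\le1$.

If $\beta\le1$, take a single state with $y^+=y$, $h=1$ and $p\ge1/\kappa$. Then $m_0=-\alpha(1-p)/(1-\alpha)$, and
$$\frac{\|m_0\|_\varpi^2}{\Delta^2}=\frac{\alpha^2(1-p)}{p(1-\alpha)^2}\longrightarrow\tau_*^2\qquad\text{as }p\downarrow1/\kappa.$$

If $\beta>1$, take $\alpha<p<\min\{1,\alpha\beta\}$ and $G=p/\alpha$. Let $\mathcal Y=\{0,\dots,K\}$ and $\mathcal Y_0=\{0,\dots,K-1\}$. From $y<K$, the chain moves to $y^+=y+1$ with probability $G^{-2}$ and otherwise to $0$. From $K$, it moves to $0$. Then $pW(y,y^+)=\alpha^2/p>1/\kappa$, and $\varpi(y)=\varpi(0)G^{-2y}$.

Set $h(y)=G^y$ for $y<K$, and $h(K)=G^K/(1-p)$. For $y<K$, (11) gives
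$$m_0(y)\le\alpha\big[m_0(y+1)-(1-p)h(y+1)\big].$$
Starting from $m_0(K)\le0$, backward induction yields $m_0(y)\le-pG^y$ for all $y<K$. Consequently,
$$\frac{\|m_0\|_\varpi^2}{\Delta^2}\ge\frac{Kp^2}{p(1-p)\big(K+(1-p)^{-2}\big)}\longrightarrow\frac p{1-p}\qquad\text{as }K\to\infty.$$
Letting $p\uparrow\min\{1,\alpha\beta\}$ gives the claim, including when $\tau_*=\infty$. ∎

Fix such a skeleton and $\eta$. Let $N$ be a large integer and $\mathcal C\subseteq\mathbb F_q^N$ a nonempty set. The states, rewards and features are
$$s=(y,j,l,v)\in\mathcal Y\times[N]\times\mathbb F_q\times\{-1,1\},\qquad r(s)=v,\qquad\phi(s)=(v,m_\eta(y)).$$
Fix $\mathcal J\subset\mathbb F_q$ of size $pq$. For $\omega\in\mathbb F_q^N$, define
$$H_\omega=\{(j,l):l+\omega_j\in\mathcal J\},\qquad f_\omega(s)=h(y)\big(p-\mathbf 1\{(j,l)\in H_\omega\}\big).$$
Then $|f_\omega|\le1$, and $f_\omega$ averages to zero over $l$. At each fixed state, it also averages to zero over a uniform $\omega_j$.

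Under the kernel $P^\omega$, the next state has three independent parts: $y'\sim W(y,\cdot)$, a uniform pair $(j',l')$, and a sign $v'$ with mean $\eta f_\omega(s)$. The null kernel $P^\circ$ is the same, except that $v'$ has mean zero.

For $y\in\mathcal Y_0$ and $x\in\mathcal C$, let $E_{y,x}$ be the law under which $y'=y^+$, the pair $(j',l')$ is uniform on $H_x$, and $v'$ is an independent uniform sign. All instances use the uncertainty sets
$$\mathcal U_s=\operatorname{conv}\Big(\{0\}\cup\big\{(1-\eta)(E_{y,x}-P^\circ_s):x\in\mathcal C\big\}\Big),$$
with $\mathcal U_s=\{0\}$ for $y\notin\mathcal Y_0$. Finally, define
$$\mathrm{ov}(\omega)=\max_{x\in\mathcal C}\frac{|H_x\cap H_\omega|}{|H_x|},\qquad\psi(\omega)=\frac{(\mathrm{ov}(\omega)-p)_+}{1-p}.$$
In particular, $\psi(\omega)=1$ for $\omega\in\mathcal C$.

**Lemma 5.** *These instances have the same stationary law and belong to $\mathcal M_M$ for an $M$ independent of $N$ and $\mathcal C$. Their robust values are*
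$$V^\circ=v,\qquad V^\omega=v+\alpha\eta\big(f_\omega+\psi(\omega)m_\eta\big).$$

*Proof.* Let $P$ be any of these kernels. We have $P_s\ge(1-\eta)P_s^\circ$ and $E_{y,x}\le\kappa P_s^\circ$. Hence
$$0\le\big[P_s-(1-\eta)P_s^\circ\big]+(1-\eta)E_{y,x}\le\kappa P_s .$$
The chain is irreducible and aperiodic because $\eta<1$. Thus Assumption 1 holds.

For $t\ge2$, the law of $s_t$ is $W^t(y_0,\cdot)$ times the uniform law on $(j,l,v)$. Indeed, $l_{t-1}$ is uniform and independent of the other variables involved, so $v_t$ has conditional mean zero. Therefore $d=\varpi\otimes\text{uniform}$, and the mixing time is bounded independently of $N$. Also $\Sigma=\operatorname{diag}(1,\|m_\eta\|_\varpi^2)$. This gives the bound $M$.

We have $P^\circ v=0$, and $U^\top v=0$ for every $U\in\mathcal U_s$. Hence $V^\circ=v$. For the proposed $V^\omega$, writing $\psi=\psi(\omega)$,
$$P^\omega V^\omega=\eta f_\omega+\alpha\eta\psi\,Wm_\eta .$$
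For $y\in\mathcal Y_0$, we also have
$$\sigma_s(V^\omega)=\alpha\eta(1-\eta)\min\big\{0,\ \psi m_\eta(y^+)-(\mathrm{ov}(\omega)-p)h(y^+)-\psi(Wm_\eta)(y)\big\}.$$
The last minimum is $\psi$ times the minimum in (11). This includes the case $\mathrm{ov}(\omega)\le p$, in which both sides of that identity vanish. Thus $TV^\omega=V^\omega$. ∎

The vector $f_\omega$ is orthogonal to both features and has norm $\Delta$. So the null instance is realizable, while every instance $P^\omega$ has the same approximation error $\delta=\alpha\eta\Delta$. By Lemma 4,
$$\Lambda:=\alpha\eta\|m_\eta\|_\varpi>\tau\delta.\tag{12}$$

### B.3 Proof of Theorem 3(ii)

Choose $\tau<\tau_*$ with $C\le\sqrt{1+\tau^2}$, and take $\mathcal C=\mathbb F_q^N$. By (12), there is an $\varepsilon>0$, independent of $N$, such that for every $\omega$,
$$\|V^\omega-V^\circ\|_d=\sqrt{\delta^2+\Lambda^2}>C\delta+2\varepsilon .$$
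Success on the null instance means $\|\widehat V-V^\circ\|_d\le\varepsilon$. Any such output fails on every $P^\omega$.

Draw $\omega$ uniformly. The sequence $(y_t,j_t,l_t)_{t\le n}$ has the same law as under $P^\circ$ and is independent of $\omega$. Condition on this sequence, and suppose that $j_0,\dots,j_{n-1}$ are distinct. The coordinates $\omega_{j_t}$ are then independent and uniform. After averaging over them, $v_0,\dots,v_n$ are independent uniform signs, exactly as under $P^\circ$.

The two trajectory laws therefore differ in total variation by at most $n^2/(2N)$. For $n\le\sqrt N/2$, the success probability under $P^\circ$ and the average success probability under $P^\omega$ sum to at most $9/8$. One of them is below $0.6$. Since $|\mathcal S|=2q|\mathcal Y|N$, the result follows. ∎

### B.4 Proof of Theorem 4

Choose $\tau<\tau_*$ with $C\le\sqrt{1+\tau^2/4}$. By (12), there are $\iota\in(0,1/2)$ and $\varepsilon>0$ such that
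$$(1-\iota^2)\delta^2+(1/2-\iota)^2\Lambda^2>(C\delta+\varepsilon)^2.\tag{13}$$
Take $n=\lfloor c_0N\rfloor$, with $c_0>0$ small enough that for all large $N$,
$$\frac{n+1}N\le\frac{\iota^2\Delta^2}{20},\qquad q\sum_{i\le n+1}\binom Niq^i\le e^{(1-p)^2\iota^2N}.\tag{14}$$
This is possible because the sum is at most $(eqN/(n+1))^{n+1}$.

**The code.** We use the greedy Gilbert–Varshamov construction. Let $k$ be the least integer with $q^k>\sum_{i\le n+1}\binom Niq^i$. Choose $g_1,\dots,g_N\in\mathbb F_q^k$ in order, each outside the span of any set of at most $n+1$ earlier vectors. Set
$$\mathcal C=\{(x^\top g_j)_{j\le N}:x\in\mathbb F_q^k\}.$$
Any $n+2$ coordinates of a uniform codeword are independent and uniform. By (14), $|\mathcal C|\le e^{(1-p)^2\iota^2N}$.

**Two priors.** Under prior 1, let $\omega$ be uniform on $\mathcal C$, so that $\psi=1$. Under prior 0, let $\omega$ be uniform on $\mathbb F_q^N$. For fixed $x$, the ratio $|H_x\cap H_\omega|/|H_x|$ is then an average of $N$ independent $[0,1]$-valued variables with mean $p$. Hoeffding's inequality and a union bound give, for large $N$,
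$$\Pr\nolimits_0(\psi>\iota)\le|\mathcal C|\,e^{-2(1-p)^2\iota^2N}\le1/20.$$

The row of $P^\omega$ at $(y,j,l,v)$ depends on $\omega$ only through $\omega_j$. We may therefore reveal $\omega_j$ at each query, and assume that exactly $n$ distinct coordinates are read. The transcript, including the algorithm's random seed, has the same law under both priors. Given the transcript, the unread coordinates are uniform and pairwise independent under either prior.

**The error.** Write $\widehat V-v=X_\parallel+X_\perp$, where $X_\parallel=\Pi(\widehat V-v)$. Then
$$\|\widehat V-V^\omega\|_d^2=\|X_\parallel-\alpha\eta\psi m_\eta\|_d^2+\|X_\perp-\alpha\eta f_\omega\|_d^2.\tag{15}$$

For the second term, let $X=X_\perp/\|X_\perp\|_d$, with $X=0$ if $X_\perp=0$. Split $\langle X,f_\omega\rangle_d$ according to the coordinate $j$. Each block has $d$-mass $1/N$. By Cauchy–Schwarz, the blocks that were read contribute at most $\sqrt{n/N}$ in absolute value.

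Given the transcript, the other contributions are centered and uncorrelated, with total variance at most $1/N$. Thus $\mathbb E\langle X,f_\omega\rangle_d^2\le(n+1)/N$ under either prior. By (14) and Markov's inequality, with probability at least $19/20$,
$$\|X_\perp-\alpha\eta f_\omega\|_d^2\ge\delta^2-(\alpha\eta)^2\langle X,f_\omega\rangle_d^2\ge(1-\iota^2)\delta^2 .$$

For the first term, the event $\mathcal E=\{\|X_\parallel\|_d\ge\Lambda/2\}$ has the same probability under both priors.

- If this probability is at least $1/2$, use prior 0. On $\mathcal E\cap\{\psi\le\iota\}$, the first term of (15) is at least $(1/2-\iota)^2\Lambda^2$.
- Otherwise use prior 1. Outside $\mathcal E$, the first term is at least $\Lambda^2/4$.

Under the chosen prior, with probability at least $1/2-1/20-1/20=0.4$, the squared error (15) is at least the left side of (13). Hence some instance violates (4) with probability at least $0.4$. Since $n$ is a fixed positive fraction of $|\mathcal S|$ up to rounding, the theorem follows. ∎
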